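\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Mem}{\mathfrak{M}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\fr}{\mathsf{frac}}
\newcommand{\tgt}{\mathsf{tgt}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\DFTW}{\mathsf{DFTW}}
\newcommand{\FTW}{\mathsf{FTW}}
\newcommand{\DBTW}{\mathsf{DBTW}}
\newcommand{\BTW}{\mathsf{BTW}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
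\newcommand{\EXPTIME}{\textsf{EXPTIME}}

\title{One Parity Game for Timed Games\\ with Bounded Window Parity Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bounded timed window parity objective asks for some time bound within which
every window, or every window from some point on, comes to have an even
smallest priority. Main, Randour and Sproston~\cite{MRS22} proved that, for
conjunctions of such objectives, verification of timed automata is
\PSPACE-complete and realizability in timed games is \EXPTIME-complete.

We give a simpler proof of this theorem, in the same model. We reduce the timed
game to a single finite parity game with four priorities, in which the system
may restart a window monitor finitely many times. Both directions of the
reduction are short, and they treat the direct and the prefix-independent
objectives together. The proof needs no theory of $\omega$-regular timed games,
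no iteration over auxiliary games and no composition of strategies. It also
recovers the equivalence with fixed objectives and, given the global clock of
the model, the sufficiency of finite-memory region strategies.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Real-time systems.}
Timed automata~\cite{AD94} describe systems whose behavior depends on
real-valued clocks. The \emph{verification problem} asks whether an objective
holds on all paths along which time diverges. In a timed game, the actions are
shared between a system and its environment, and the \emph{realizability
problem} asks whether the system can enforce the objective. Under the semantics
of de~Alfaro et al.~\cite{AFHMS03}, the system wins a time-convergent play only
if it is not to blame for the convergence.

\paragraph{The window mechanism.}
Suppose that locations carry priorities. A \emph{window} opens at each position
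of a play, and closes as soon as the smallest priority seen in it is even.
\emph{Fixed} objectives require windows to close within a given
time~\cite{MRS21}. \emph{Bounded} objectives only require that some such time
exists, and it may depend on the play~\cite{MRS22}. The \emph{direct} variants
constrain all windows. The prefix-independent, or \emph{indirect}, variants
allow finitely many exceptions.

\paragraph{Contributions.}
We reprove the main theorem of Main, Randour and Sproston~\cite{MRS22}: for
conjunctions of direct, or of indirect, bounded timed window parity objectives,
verification is \PSPACE-complete and realizability is \EXPTIME-complete
(Theorem~\ref{thm:main}). As in their work, timed automata are deterministic
and have a global clock that is never reset. We also recover their
accompanying results, with bounds at least as good: in both problems a bounded
objective can be replaced by a fixed one with an explicit bound, and
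finite-memory region strategies suffice to win
(Theorems~\ref{thm:verification} and~\ref{thm:games}).

The main simplification concerns games. A finite monitor follows one window per
dimension, and makes progress as long as windows keep closing and time keeps
passing. In the indirect case, we let the system \emph{restart} the monitor, on
the condition that it does so finitely often. This defines a finite parity game
that mentions no time bound. If the system wins it, a positional strategy
closes windows quickly, by the pigeonhole principle. If the environment wins
it, we play against the environment's strategy and restart whenever a window
has been open for a new record time. The resulting play defeats every bound.

\paragraph{Comparison.}
The proof in~\cite{MRS22} first develops finite-memory region strategies for
$\omega$-regular timed games. It solves the direct case through
request-response objectives and a pumping argument on timed plays. It then
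solves the indirect case by a fixed-point computation over a sequence of
modified request-response games, whose strategies are assembled in layers. Here
all of this is replaced by one game and two lemmas
(Lemmas~\ref{lem:eve} and~\ref{lem:adam}). Our upper bounds rely only on basic
properties of regions, the classical theory of finite parity games, and
Savitch's theorem. For verification we use the criterion of~\cite{MRS22} with a
shorter proof. The lower bounds are those of~\cite{MRS21,MRS22}.

\paragraph{Related work.}
Windows originate in~\cite{CDRR15} and were applied to parity games
in~\cite{BHR16}. The fact that one window per dimension is enough to follow
comes from these papers and from~\cite{MRS21}. Cycling through several goals
with a pointer is standard, e.g., for request-response games~\cite{WHT03}.
Ticks and blame are from~\cite{AFHMS03}, and a reduction of timed parity games
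to finite turn-based games is given in~\cite{CHP11}. Delays are cut at integer
times in the appendix of~\cite{MRS22} and in~\cite{GHRR25}.

The closest untimed work is that of Fijalkow and Zimmermann~\cite{FZ14} on
games with costs. Our three largest priorities and the cycle argument in
Lemma~\ref{lem:eve} follow their treatment of bounded conditions. They obtain
the prefix-independent conditions by iteration, as is done for finitary games
in~\cite{CHH09,CF13}. Weinert and Zimmermann~\cite{WZ17} reset a request
monitor whenever a \emph{given} bound is exceeded, and the alternating-color
technique of~\cite{KPV09} lets the system mark the blocks on which a bound is
measured. Our restarts are in the spirit of both. What we add is the
observation that restarts chosen by the system, at the cost of one priority,
remove the need for both a given bound and an iteration.

\paragraph{Outline.}
Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:objectives}
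defines the objectives and introduces short steps.
Sections~\ref{sec:verification} and~\ref{sec:games} prove the upper bounds for
automata and for games. Section~\ref{sec:lower} adds the lower bounds, and
Section~\ref{sec:comparison} compares our estimates with those
of~\cite{MRS22}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Timed automata.}
A \emph{clock constraint} is a conjunction of comparisons $x\sim c$, where $x$
is a clock, $c\in\IN$ is written in binary and ${\sim}\in\{<,\le,\ge,>\}$. A
\emph{timed automaton} (TA) $\A=(L,\ell_\init,C,\Sigma,I,E)$ has finite sets of
locations $L$, clocks $C$, actions $\Sigma$ and edges $E$, an initial location
$\ell_\init$, and a clock constraint $I(\ell)$, the \emph{invariant}, for each
location $\ell$. An edge $(\ell,g,a,X,\ell')$ has a clock constraint $g$ as its
guard, an action $a$, and a set $X$ of clocks to reset. A distinguished
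\emph{global clock} $\gamma\in C$ is never reset. TAs are deterministic:
distinct edges with the same source and action have disjoint guards.

A \emph{state} is a pair $s=(\ell,v)$ where $v\in\IR_{\ge0}^C$ satisfies
$I(\ell)$. As usual, the initial pair $s_\init=(\ell_\init,\mathbf 0)$ is
assumed to be a state. We write $\gamma(s)=v(\gamma)$ and
$s+\delta=(\ell,v+\delta)$. A \emph{move} is a pair $m=(\delta,a)$ with delay
$\delta\ge0$ and $a\in\Sigma\cup\{\bot\}$. The move $(\delta,\bot)$ is
\emph{enabled} in $s$ if $s+\delta$ is a state, which is then its target. For
$a\in\Sigma$, the move $(\delta,a)$ is enabled if $s+\delta$ is a state that
satisfies the guard of an edge $(\ell,g,a,X,\ell')$, and moving to $\ell'$ and
resetting $X$ gives a state, which is then its target. We denote the target by
$\tgt(s,m)$ and call the transition from $s$ to it a \emph{step}. Invariants are
convex, so if $(\delta,a)$ is enabled then so is $(\delta',\bot)$ for all
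$\delta'\le\delta$. A \emph{path} is a sequence of consecutive steps. It is
\emph{initial} if it starts in $s_\init$. An infinite path is
\emph{time-divergent} if $\gamma$ is unbounded on it, and
\emph{time-convergent} otherwise.

\paragraph{Regions.}
Let $c_x$ be the largest constant compared with $x$ in $\A$, or $0$ if there is
none. A clock $x$ is \emph{relevant} in $v$ if $v(x)\le c_x$ or $x=\gamma$. We
write $(\ell,v)\equiv(\ell,v')$ if the same clocks $x$ exceed $c_x$ in $v$ and
$v'$, the remaining clocks have the same integer parts, and $v$ and $v'$ agree
on which relevant clocks are integers and on the order of the fractional parts
of the relevant clocks. The class $[s]$ of a state is its \emph{region}, and
$\RR$ is the set of regions.

We use the following standard facts~\cite{AD94}. The size of $\RR$ is at most
exponential in that of $\A$. A region has a description of polynomial size,
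from which a rational representative is computable in polynomial time.
Equivalent pairs satisfy the same guards and invariants, have the same clocks
equal to zero, and remain equivalent after the same reset.

\paragraph{Timed games.}
A \emph{timed game} (TG) $\G=(\A,\Sigma_1,\Sigma_2)$ partitions the actions of
$\A$ between the system $\Pl_1$ and the environment $\Pl_2$. Let $M_i(s)$ be
the set of moves enabled in $s$ whose action is in $\Sigma_i\cup\{\bot\}$. In
each round of a \emph{play}, each player $\Pl_i$ proposes a move of $M_i(s)$.
The move with the smaller delay is executed, and in a tie either move may be.
Thus, if $\Pl_1$ proposes $m=(\delta,a)$, the possible next states are exactly
those of
\[
\Post(s,m)=\{\tgt(s,m)\}\cup
\{\tgt(s,(\delta',a'))\mid(\delta',a')\in M_2(s),\ \delta'\le\delta\}.
\]
(To obtain $\tgt(s,m)$, let $\Pl_2$ propose $(\delta,\bot)$.) Player $\Pl_1$ is
\emph{responsible} for the step if the next state is $\tgt(s,m)$. This agrees
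with the definition in~\cite{MRS22}, because a strictly faster move of $\Pl_2$
leads to a smaller value of $\gamma$.

\paragraph{Strategies.}
A \emph{strategy} of $\Pl_1$ maps each finite history ending in a state $s$ to a
move of $M_1(s)$. Its \emph{outcomes} are the plays consistent with it. A
\emph{finite-memory} strategy is given by a finite set of memory states, an
initial one, and two functions of the current memory state and the current
state, which give the move and the next memory state. It is a \emph{region
strategy} if, for each memory state, equivalent states give the same next
memory state and give moves that have the same action and whose delays cross
the same regions and end in the same region.

\paragraph{Decision problems.}
An \emph{objective} $\Psi$ is a set of infinite sequences of states. Player
$\Pl_1$ wins a play if it is time-divergent and satisfies $\Psi$, or if it is
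time-convergent and $\Pl_1$ is responsible for only finitely many steps. A
strategy is \emph{winning from $s$} if $\Pl_1$ wins all its outcomes that start
in $s$. The \emph{realizability problem} asks whether $\Pl_1$ has a winning
strategy from $s_\init$. The \emph{verification problem} asks whether all
time-divergent initial paths of a TA satisfy $\Psi$.

\paragraph{Parity games.}
A \emph{parity game} is played on a finite graph without dead ends, whose
vertices are divided between Eve and Adam and whose edges carry priorities. The
owner of the current vertex chooses the next edge. Eve wins if the smallest
priority seen infinitely often is even, and Adam wins otherwise. A strategy is
\emph{positional} if it depends only on the current vertex.

\begin{fact}[\cite{EJ91,Zie98,Jur00}]\label{fact:parity}
From each vertex of a parity game, one of the players has a winning strategy.
Eve has one positional strategy that wins from all her winning vertices. If
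there are $e$ edges, these vertices and this strategy can be computed in time
$O(e^3)$ for priorities in $\{1,2,3,4\}$, and in time $O(e^2)$ for priorities
in $\{2,3,4\}$.
\end{fact}

The running times are those of small progress measures~\cite{Jur00}, after
subdividing the edges to put priorities on vertices.

\section{Bounded window objectives}\label{sec:objectives}

We first define the objectives, and then describe a class of steps for which
the passage of time can be read from regions. From here until the end of
Section~\ref{sec:games}, we fix a TA $\A$ and a priority function
$p\colon L\to\{0,\dots,D-1\}^K$ with $K\ge1$ dimensions and $D\le|L|+1$. We
write $p_k$ for its $k$th component, and apply it to states and regions through
their locations.

\subsection{Objective definitions}

Let $s_0s_1\ldots$ be the sequence of states of a path or play. For each
dimension $k$ and position $i$, a \emph{window} is opened at $i$. It
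\emph{closes} at the first $j\ge i$ such that $\min_{i\le h\le j}p_k(s_h)$ is
even, and it is \emph{open} at the positions from $i$ on that precede its
closing. Its \emph{length} is $\gamma(s_j)-\gamma(s_i)$, or $\infty$ if it never
closes. For $\lambda\in\IN$, the sequence satisfies
\begin{itemize}
\item the \emph{direct fixed} objective $\DFTW(\lambda)$ if all windows have
length less than $\lambda$;
\item the \emph{fixed} objective $\FTW(\lambda)$ if all but finitely many
windows have length less than $\lambda$;
\item the \emph{direct bounded} objective $\DBTW$ if it satisfies
$\DFTW(\lambda)$ for some $\lambda$;
\item the \emph{bounded} objective $\BTW$ if it satisfies $\FTW(\lambda)$ for
some $\lambda$.
\end{itemize}
Windows of all dimensions are meant here. Since there are finitely many
dimensions, each objective is the conjunction of its one-dimensional versions.
These are therefore the \emph{generalized} objectives of~\cite{MRS22}.

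\subsection{Short steps}

A step from $s$ to $t$ is \emph{short} if $\gamma(t)-\gamma(s)<1$ and no integer
lies strictly between $\gamma(s)$ and $\gamma(t)$. An enabled move is short if
its step is. A short step is a \emph{tick} if exactly one of $\gamma(s)$ and
$\gamma(t)$ is an integer, which depends only on $[s]$ and $[t]$.

Along short steps, the quantity $\lfloor\gamma\rfloor+\lceil\gamma\rceil$ grows
by one at each tick and is otherwise constant. It always differs from $2\gamma$
by less than one. Hence
\begin{equation}\label{eq:ticks}
\text{a sequence of short steps with $n$ ticks has duration in }
\left(\tfrac n2-1,\ \tfrac n2+1\right).
\end{equation}
In particular, an infinite sequence of short steps is time-divergent if and
only if it has infinitely many ticks.

Equivalent states have the same short moves, up to a change of time scale. This
is the usual region argument, in a form that preserves the order of delays.

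\begin{lemma}\label{lem:regions}
Let $s\equiv t$. There is an increasing bijection $f$ of $[0,1)$ such that
$s+\delta\equiv t+f(\delta)$ for all $\delta\in[0,1)$. For any such $f$, the map
$(\delta,a)\mapsto(f(\delta),a)$ is a bijection between the short moves enabled
in $s$ and those enabled in $t$. Corresponding moves have equivalent targets,
and two short moves have the same target from $s$ if and only if their images
have the same target from $t$.
\end{lemma}

\begin{proof}
The \emph{cut points} of $s=(\ell,v)$ are $0$ and the numbers $1-\fr(v(x))$, for
the relevant clocks $x$ with $v(x)\notin\IN$. Since $s\equiv t$, the cut points
of $s$ and $t$ correspond clock by clock, in the same order. Let $f$ be any
increasing bijection that extends this correspondence. After the delays
$\delta$ and $f(\delta)$, the same relevant clocks have reached an integer and
the same ones have passed it. This determines the integer parts and the order of
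the fractional parts, so $s+\delta\equiv t+f(\delta)$.

The regions crossed by a delay in $[0,1)$ determine whether it is short. The
region it reaches determines which actions are enabled, the edges they use and
the regions of their targets. Finally, moves with different delays have
different targets, because of $\gamma$. Moves with the same delay have the same
target if and only if they lead to the same location and each clock reset by
only one of them is zero after the delay. This too depends only on the region
reached.
\end{proof}

The cut points of $s$ divide $[0,1)$ into at most $2|C|+2$ \emph{pieces}, namely
the cut points themselves and the remaining open intervals. Taking $t=s$ in the
proof, any delay can be mapped to any other delay of its piece. So, to explore
the short moves from a region, it is enough to take one representative state
and one delay per piece. This takes polynomial time.

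\section{Verification of timed automata}\label{sec:verification}

We show that a violation of a bounded objective is always witnessed by a lasso
of regions, and then search for such a lasso in polynomial space.

Let $\Gamma$ be the graph on $\RR$ with an edge from $[s]$ to $[t]$ for each
short step from $s$ to $t$. By Lemma~\ref{lem:regions}, each path of $\Gamma$
can be followed by short steps from any state of its first region. A
\emph{witness} is a path $R_0\ldots R_a\ldots R_b$ of $\Gamma$ such that
\begin{itemize}
\item $R_0$ is reachable from $[s_\init]$;
\item $R_a=R_b$, and the cycle $R_a\ldots R_b$ contains a tick;
\item for some dimension $k$, $\min_{h\le j}p_k(R_h)$ is odd for every $j\le b$.
\end{itemize}
It is \emph{recurrent} if, in addition, $R_0$ is reachable from $R_b$.

\begin{theorem}\label{thm:verification}
Let $\lambda=|\RR|+1$. The following statements are equivalent.
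\begin{enumerate}
\item Some time-divergent initial path violates $\DBTW$ (resp.\ $\BTW$).
\item Some time-divergent initial path violates $\DFTW(\lambda)$ (resp.\
$\FTW(\lambda)$).
\item There is a witness (resp.\ a recurrent witness).
\end{enumerate}
Moreover, the verification problems for $\DBTW$ and $\BTW$ are in \PSPACE.
\end{theorem}

\begin{proof}
The implication $(1\Rightarrow2)$ holds by definition.

$(2\Rightarrow3)$. Split the delays of the path at all integer and half-integer
times, by inserting delay moves. All steps become short. The inserted states
repeat the preceding location, so the original windows keep their lengths. Let
$s_0s_1\ldots$ be the resulting sequence, and take a window of length at least
$\lambda$, opened at a position $i$. In the indirect case there are infinitely
many such windows, and we take one for which $[s_i]$ occurs infinitely often.

Consider the steps that start at positions where this window is open.
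By~\eqref{eq:ticks}, more than $|\RR|$ of them are ticks. Two of these ticks
start in the same region, say at positions $a<b$. Then
$[s_i]\ldots[s_a]\ldots[s_b]$ is a witness, and it is recurrent in the indirect
case.

$(3\Rightarrow1)$. Go to $R_0$ and follow the witness. Repeating its cycle
brings no new priority, so the window of dimension $k$ opened at $R_0$ stays
open while we do so. Repeating it forever gives a time-divergent path that
violates $\DBTW$. If the witness is recurrent, then for $n=1,2,\ldots$ in turn
we follow it, repeat its cycle $n$ times, and return to $R_0$. The window opened
at the start of pass $n$ stays open for at least $n$ ticks.
By~\eqref{eq:ticks}, this path is time-divergent and violates $\BTW$.

To test statement~3, guess $k$ and walk through $\Gamma$ nondeterministically.
It suffices to store the current region, $R_0$, $R_a$, the running minimum and
whether the cycle has had a tick. This takes polynomial space. We conclude by
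$\textsf{NPSPACE}=\PSPACE$~\cite{Sav70} and closure under complement.
\end{proof}

\section{Solving timed games}\label{sec:games}

We now fix a TG $\G=(\A,\Sigma_1,\Sigma_2)$. Section~\ref{sec:construction}
builds the parity game, Section~\ref{sec:correctness} proves that it has the
same winner as $\G$, and Section~\ref{sec:complexity} bounds the cost of solving
it.

\subsection{A parity game with restarts}\label{sec:construction}

\paragraph{Options.}
Let $m\in M_1(s)$ be short. All steps from $s$ to $\Post(s,m)$ are then short.
Such a step is \emph{costly} if it is a tick or leads to $\tgt(s,m)$. We
summarize $m$ by the set
\[
\out(s,m)=\{([t],c)\mid t\in\Post(s,m)\},
\]
where $c=1$ if the step to $t$ is costly and $c=0$ otherwise. We call these sets
the \emph{options} of the region $[s]$. The bijection of
Lemma~\ref{lem:regions} preserves actions, the order of delays, ticks, and the
regions and equality of targets. It therefore preserves $\out$, and every state
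of a region gives the same options. Each region has an option, since $(0,\bot)$
is short.

Other moves need not be represented, because $\Pl_2$ can interrupt them.

\begin{lemma}\label{lem:truncate}
For each $m\in M_1(s)$ there is a short $\bar m\in M_1(s)$ with
$\Post(s,\bar m)\subseteq\Post(s,m)$, such that $\bar m=m$ or the step from $s$
to $\tgt(s,\bar m)$ is a tick.
\end{lemma}

\begin{proof}
If $m$ is short, let $\bar m=m$. Otherwise let $\bar m=(\delta,\bot)$, where
$\delta=1/2$ if $\gamma(s)\in\IN$ and $\delta=1-\fr(\gamma(s))$ if not. This
delay is smaller than that of $m$, so $\bar m$ is enabled, and its step is a
tick. The inclusion holds because $\bar m$ is also a move of $\Pl_2$.
\end{proof}

\paragraph{The monitor.}
The monitor is a deterministic automaton that reads regions. Its state consists
of \emph{registers} $q_1,\dots,q_K$, each holding an odd priority or $\infty$,
and a \emph{pointer} in $\{1,\dots,K+2\}$. Its set of states $\Mem$ thus has
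size
\[
|\Mem|=(K+2)\,(\lfloor D/2\rfloor+1)^K.
\]
In the initial state $\mu_\init$, all registers are $\infty$ and the pointer
is $1$. On reading a region $R$, the monitor first sets each $q_k$ to
$\min(q_k,p_k(R))$ if this number is odd, and to $\infty$ otherwise. It then
performs the test named by the pointer:
\begin{itemize}
\item test $k\le K$ succeeds if $q_k=\infty$;
\item test $K+1$ succeeds if $\gamma$ is an integer in $R$;
\item test $K+2$ succeeds if $\gamma$ is not an integer in $R$.
\end{itemize}
If the test succeeds, the pointer \emph{advances} by one, cyclically. We write
$\up(\mu,R)$ for the state reached from $\mu$.

\begin{lemma}\label{lem:monitor}
Let the monitor read $[s_i][s_{i+1}]\ldots$ from $\mu_\init$, and consider the
windows of dimension $k$ opened at positions $i$ or later.
\begin{enumerate}
\item If one of them is open at $j$, then $q_k\ne\infty$ after reading $[s_j]$.
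\item If $q_k\neq\infty$ from some point on, then one of them never closes.
\end{enumerate}
\end{lemma}

\begin{proof}
The register holds the smallest priority of the window opened at $i$ until that
window closes. It then becomes $\infty$ and follows, in the same way, the window
opened at the next position, and so on. This gives the second claim. If the
followed window closes at $j$, then $p_k(s_j)$ is even and is the smallest
priority in that window. So every window opened since it began is also closed
by position $j$. By induction, none of the windows considered is open when
$q_k=\infty$.
\end{proof}

\paragraph{The game.}
The monitor alone cannot handle the indirect objective. For example, the
priority sequence $1222\ldots$ satisfies $\BTW$, but leaves the register at $1$
forever. We therefore let Eve, who plays for $\Pl_1$, discard the contents of
the monitor.

The parity game $\HH$ is played in rounds. Each round starts at a vertex
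$(R,\mu)\in\RR\times\Mem$, and we let $N=|\RR|\cdot|\Mem|$ be the number of
these vertices.
\begin{enumerate}
\item Eve chooses an option $O$ of $R$ and decides whether to \emph{restart}.
\item Adam chooses a pair $(R',c)\in O$.
\item The next round starts at $(R',\mu_\init)$ if Eve has restarted, and at
$(R',\up(\mu,R))$ otherwise.
\end{enumerate}
The priority of the round is given by the first case that applies:
\[
\begin{cases}
1&\text{if Eve restarts,}\\
2&\text{if the pointer advances on reading $R$ from $\mu$,}\\
3&\text{if $c=1$,}\\
4&\text{otherwise.}
\end{cases}
\]
Formally, Eve's choice is an edge of priority $4$ to a vertex of Adam that
records it together with $(R,\mu)$, and Adam's edge carries the priority of the
round. The game $\HH_{\mathsf{dir}}$ is the same, except that restarts are
forbidden.

\subsection{Correctness of the reduction}\label{sec:correctness}

We first turn a positional strategy of Eve into a strategy for a fixed
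objective. An open window blocks the pointer, so if it stayed open for too many
ticks it would give Adam a winning cycle.

\begin{lemma}\label{lem:eve}
There is a finite-memory region strategy of $\Pl_1$, with memory $\Mem$ and
delays less than $1$, that is winning for $\FTW(N)$ from every state $s$ such
that Eve wins $\HH$ from $([s],\mu_\init)$. The same statement holds for
$\DFTW(N)$ and $\HH_{\mathsf{dir}}$.
\end{lemma}

\begin{proof}
Let $\rho$ be Eve's positional strategy from Fact~\ref{fact:parity}. The initial
memory state is $\mu_\init$. In state $t$ with memory $\mu$, player $\Pl_1$
proposes a short move $m$ such that $\out(t,m)$ is the option chosen by $\rho$
at $([t],\mu)$. The memory becomes $\mu_\init$ if $\rho$ restarts there, and
$\up(\mu,[t])$ otherwise. For each $\mu$, we choose $m$ at one state of each
region and transport it to the others by Lemma~\ref{lem:regions}. This makes the
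strategy a region strategy.

Take an outcome from $s$, with states $s_0s_1\ldots$ and memory states
$\mu_0\mu_1\ldots$. Its steps are short. It induces a play of the parity game
consistent with $\rho$, in which round $j$ starts at $([s_j],\mu_j)$ and has
$c=1$ exactly when the step from $s_j$ to $s_{j+1}$ is costly. Eve wins this
play, so she restarts finitely often. Let $i_0$ be the position following her
last restart, or $0$ if there is none.

Suppose that time converges. There are finitely many ticks, so one of the tests
$K+1$ and $K+2$ eventually always fails, and the pointer stops advancing. As Eve
wins, all but finitely many rounds have priority $4$. Hence finitely many steps
are costly, and $\Pl_1$ is responsible for finitely many steps.

Suppose that time diverges. Take a window of dimension $k$ opened at a position
$i\ge i_0$. We claim that at most $N$ ticks start at positions where it is open.
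Otherwise two of them, at positions $a<b$, satisfy
$([s_a],\mu_a)=([s_b],\mu_b)$. By Lemma~\ref{lem:monitor}, test $k$ cannot
succeed in rounds $a,\dots,b-1$. The pointer thus returns to its value without
making a full turn, so it does not advance at all in these rounds. They form a
cycle with no restart and no advance, and with a tick in round $a$, so its
smallest priority is $3$. Since $\rho$ is positional, Adam can repeat this cycle
forever and defeat $\rho$, a contradiction.

By the claim and time-divergence, the window closes. By~\eqref{eq:ticks}, its
length is less than $N/2+1$, which is at most $N$ because $N\ge3$. So the
outcome satisfies $\FTW(N)$. In $\HH_{\mathsf{dir}}$ we have $i_0=0$, and it
satisfies $\DFTW(N)$.
\end{proof}

For the converse, note that a winning strategy of Adam wins however Eve uses her
restarts. We make her restart only when some window has already become long.

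\begin{lemma}\label{lem:adam}
If Adam wins $\HH$ (resp.\ $\HH_{\mathsf{dir}}$) from $([s],\mu_\init)$, then
$\Pl_1$ has no winning strategy from $s$ for $\BTW$ (resp.\ $\DBTW$).
\end{lemma}

\begin{proof}
Let $\sigma$ be any strategy of $\Pl_1$. We build an outcome of $\sigma$, with
states $s_0s_1\ldots$ and $s_0=s$, together with a play of the parity game in
which Adam follows his winning strategy.

In round $j$, let $m$ be the move proposed by $\sigma$ and let $\bar m$ be given
by Lemma~\ref{lem:truncate}. Eve chooses the option $\out(s_j,\bar m)$. In
$\HH$, she restarts according to the following rule.
\begin{quote}
Let $n$ be the number of restarts so far. Restart if some window, opened at a
position $i$ after the last restart (at any position, if $n=0$), is open at $j$
and $\gamma(s_j)-\gamma(s_i)\ge n$.
\end{quote}
Adam answers with a pair of $\out(s_j,\bar m)$, and we choose
$s_{j+1}\in\Post(s_j,\bar m)$ that gives rise to this pair. Since
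$s_{j+1}\in\Post(s_j,m)$, some move of $\Pl_2$ extends the outcome of $\sigma$
to $s_{j+1}$. All steps of this outcome are short. We show that $\Pl_1$ loses
it.

Suppose that Eve restarts infinitely often. Then, for every $n$, some window
opened after the $n$th restart stays open for at least $n$ time units. So time
diverges and $\BTW$ is violated.

Suppose now that she restarts finitely often, as is always the case in
$\HH_{\mathsf{dir}}$. Since Adam wins, the smallest priority seen infinitely
often is $3$. So the pointer eventually stays on one test, which always fails,
and infinitely many rounds have $c=1$.
\begin{itemize}
\item If time converges, infinitely many of these rounds are not ticks. In each
such round $s_{j+1}=\tgt(s_j,\bar m)$, and so $\bar m=m$ by
Lemma~\ref{lem:truncate}. Thus $\Pl_1$ is responsible for infinitely many steps
and loses.
\item If time diverges, there are infinitely many ticks, so the failing test is
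some $k\le K$. By Lemma~\ref{lem:monitor}, a window opened after all restarts
never closes. In $\HH_{\mathsf{dir}}$, this violates $\DBTW$. In $\HH$, it would
trigger a further restart, so this case does not arise.\qedhere
\end{itemize}
\end{proof}

\subsection{Complexity of the reduction}\label{sec:complexity}

The two lemmas give all the results on games at once.

\begin{theorem}\label{thm:games}
Let $N=|\RR|\,(K+2)(\lfloor D/2\rfloor+1)^K$. For every state $s$, the following
statements are equivalent.
\begin{enumerate}
\item $\Pl_1$ has a winning strategy from $s$ for $\DBTW$ (resp.\ $\BTW$).
\item Eve wins $\HH_{\mathsf{dir}}$ (resp.\ $\HH$) from $([s],\mu_\init)$.
\item $\Pl_1$ has a winning strategy from $s$ for $\DFTW(N)$ (resp.\ $\FTW(N)$).
\end{enumerate}
One finite-memory region strategy with $(K+2)(\lfloor D/2\rfloor+1)^K$ memory
states wins for both the fixed and the bounded objective from all these states.
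The winning regions are computable in time $N^2$ (resp.\ $N^3$), up to a factor
polynomial in the size of $\G$ and $p$. In particular, both realizability
problems are in \EXPTIME.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:adam} and determinacy give $(1\Rightarrow2)$.
Lemma~\ref{lem:eve} gives $(2\Rightarrow3)$ and the strategy. The implication
$(3\Rightarrow1)$ holds because a fixed objective implies the corresponding
bounded one.

By the remark after Lemma~\ref{lem:regions}, the options of a region, and the
pairs in each option, can be listed in polynomial time by trying each action
with one delay per piece. Up to a polynomial factor, the parity game therefore
has at most $N$ edges and can be built in time $N$. Fact~\ref{fact:parity} gives
the running times, as $\HH_{\mathsf{dir}}$ does not use priority $1$. Finally,
$N$ is at most exponential in the size of the input.
\end{proof}

\section{Lower bounds and completeness}\label{sec:lower}

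For completeness we include the reduction from safety used
in~\cite{MRS21,MRS22}. The \emph{safety} objective for a set $F\subseteq L$
requires that no location of $F$ be visited. We start from the same classical
results as these papers; see~\cite{MRS21} for their statement in the present
semantics.

\begin{fact}\label{fact:safety}
For safety objectives, the verification problem is \PSPACE-hard~\cite{AD94} and
the realizability problem is \EXPTIME-hard~\cite{HK99}.
\end{fact}

\begin{theorem}[Main, Randour and Sproston~\cite{MRS22}]\label{thm:main}
For generalized direct and indirect bounded timed window parity objectives, the
verification problem is \PSPACE-complete and the realizability problem is
\EXPTIME-complete. Hardness holds already in one dimension.
\end{theorem}

\begin{proof}
Membership is given by Theorems~\ref{thm:verification} and~\ref{thm:games}. For
hardness, take an instance with a safety objective for $F$. Add to the locations
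a bit that records whether $F$ has been visited, the current location included,
and use this bit as the priority. The bit of the target of a move is determined
by the current bit and the target location. So paths, plays and strategies of
the two instances correspond, with the same delays and the same responsibility
for each step.

If $F$ is never visited, all priorities are $0$ and every window has length $0$.
Otherwise all priorities are $1$ from some point on, and no later window closes.
Both $\DBTW$ and $\BTW$ therefore coincide with the safety objective, and
Fact~\ref{fact:safety} applies.
\end{proof}

\section{Comparing the bounds}\label{sec:comparison}

Table~\ref{tab:bounds} lists our estimates next to those of~\cite{MRS22}. We
write $r$ for the number of locations times the number of clock regions, so
that $|\RR|\le r$, and $B$ for $(\lfloor D/2\rfloor+1)^K$. Fixed objectives
become weaker as their bound grows, so Theorems~\ref{thm:verification}
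and~\ref{thm:games} also hold for all larger window bounds, including those
of~\cite{MRS22}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \cite{MRS22} & This paper\\ \hline
Window bound, verification & $2r+3$ & $r+1$\\
Window bound, games & $8rKB+3$ & $r(K+2)B$\\
Memory, direct & $4KB$ & $(K+2)B$\\
Memory, indirect & $4KB$ per layer, at most $r$ layers & $(K+2)B$\\
Time, direct games & $(rKB)^3$ & $(rKB)^2$\\
Time, indirect games & $(rKB)^4$ & $(rKB)^3$\\ \hline
\end{tabular}
\caption{Upper bounds for conjunctions of $K$ objectives. Running times omit
factors polynomial in the size of the input.}\label{tab:bounds}
\end{table}

The smaller exponents come from applying the algorithm of~\cite{Jur00} to an
explicit parity game. The smaller memory in the indirect case comes from the
restarts: one positional strategy of Eve replaces the layers of strategies, so
the number of memory states depends only on $K$ and $D$.

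\end{document}
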